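# Approximating the Time to First Failure When Repair Rates Have Different Orders of Magnitude

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider monotone systems of independent two-state components with exponential lifetimes and repair times. We ask how much work is needed to estimate, with relative error $\delta$, the mean time to failure and the probability of failing within a regenerative cycle. Approximations based on the most probable path exploit the fact that the cheapest cut is often easy to find. We show that structures with this property behave very differently once the repair rates have different orders of magnitude. Let $R$ be the ratio of the largest to the smallest total rate (failure plus repair) of a component. For a network with $N$ vertices that fails when it is disconnected, both quantities can be estimated in time $N^{O(\log\log R)}$ times a polynomial in the input length and $1/\delta$, and in polynomial time if $R$ is polynomial in $N$. Under the randomized exponential time hypothesis, the exponent cannot be reduced to $o(\log\log R)$. For systems that fail when one of several voting gates trips, with integer weights written in unary, polynomial time suffices for all rates. For series-parallel systems, even an approximation within an exponential factor is NP-hard.

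**Keywords** Monte Carlo · rare events · mean time to failure · network reliability · computational complexity

## 1 Introduction

The mean time to failure (MTTF) of a repairable system is usually estimated through the probability $\mu_0$ that the system fails before all its components are operational again. L'Ecuyer and Tuffin [14] estimate $\mu_0$ by importance sampling, replacing the unknown value function in the zero-variance scheme by the probability of one or a few likely paths to failure. They point out that the structure of the system often makes these paths easy to find, even when the state space is huge. Their guarantees concern a fixed system without high-probability cycles, as a rarity parameter $\varepsilon$ tends to 0. They expect difficulties for large systems with many dominant paths.

Their parameterization also allows the repair rates to be different powers of $\varepsilon$. This is natural when a reboot takes seconds and a replacement takes weeks, but it can create the cycles that their analysis excludes. We ask whether a structure that makes the cheapest cut easy to find still makes $\mu_0$ easy to estimate in this situation. The cost is measured against the length of the system description, with no asymptotic regime. We are interested in structures whose minimal cuts are too numerous to list.

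High-probability cycles are treated for a fixed system in [11, 18]. The preprocessing in [18] visits every state that is as easy to reach as failure, and there can be exponentially many. The multilevel method of [2] works from a list of cuts. The known polynomial-time results concern steady-state quantities. Karger [12] approximates the probability that a network is disconnected, and this now takes almost linear time [5]. Heidarzadeh, Sprintson and Singh [7] approximate its failure frequency, assuming that all repair rates dominate all failure rates. Decision diagrams give the steady-state MTTF [22]. These quantities do not determine the time to the *first* failure, because fast components can make failures occur in exponentially large clusters.

For independent two-state components, we obtain three different answers.

- *Voting systems* admit a fully polynomial randomized approximation scheme (FPRAS) for all rates, when the gate weights are integers written in unary (Theorem 1).
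- *Networks* that fail upon disconnection can be handled in quasi-polynomial time, with exponent $O(\log\log R)$ (Theorem 2). This exponent is optimal under the randomized exponential time hypothesis (Theorem 3). Under that hypothesis, Karger's FPRAS therefore has no counterpart for the MTTF with arbitrary rates.
- *Series-parallel systems* are NP-hard to approximate (Theorem 3), although their unavailability has a closed form.

Several ingredients have precedents. Our sampler is a form of the walk on spheres [17]. It bisects Markov bridges, as in [3, 21], using nested upper bounds in the manner of [8]. Its analysis uses flows on trees [15] and a truncation argument of Maz'ya [16]. For networks, we enumerate near-minimum cuts as in [12], after merging several criteria into one weight as in [1]. Parallel chains serve in [4] to produce many Pareto-optimal cuts, and a comparable quasi-polynomial bound is known for label cuts [10].

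Section 2 defines the model and reduces estimation to the generation of failure times. Section 3 shows how to skip over long stretches of a sample path. Section 4 determines how far one can skip, and treats voting systems. Networks are studied in Section 5, the hard examples are built in Section 6, and Section 7 concludes.

## 2 Markovian Model with Several Time Scales

There are $n$ independent components. Component $i$ fails at rate $\lambda_i>0$ and is repaired at rate $r_i>0$, both rational. A state $y\in\{0,1\}^n$ is identified with its set of failed components. The set $\mathcal F$ of failed states is increasing and nonempty, and does not contain $\mathbf 0$. The resulting chain $X_t$ starts at $\mathbf 0$ and first reaches $\mathcal F$ at time $\tau$. Let $M=\mathbb E[\tau]$ and $\Lambda=\sum_i\lambda_i$. The expected time spent at $\mathbf 0$ before $\tau$ is
$$G=1/(\Lambda\mu_0).$$

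Call $s_i=\lambda_i+r_i$ the *speed* of component $i$, and let $p_i=\lambda_i/s_i$. Equivalently, component $i$ is *refreshed* at rate $s_i$, and a refresh leaves it failed with probability $p_i$. The chain is reversible for the product law $\pi$ with marginals $p_i$. Let $\pi_{\min}=\min_y\pi(y)$ and $R=\max(3,\max_i s_i/\min_i s_i)$, and let $L$ be the input length in bits. To *estimate* a quantity means to return it with relative error at most $\delta\le 1/2$, with probability at least $3/4$. Logarithms are natural.

We first identify what replaces the most probable path. Let $\rho_i=\lambda_i/r_i$ and
$$\beta(y)=\min_{i\in y}\ r_i\prod_{j\in y:\ r_j\le r_i}\rho_j,\qquad \beta=\max_{y\in\mathcal F}\beta(y).$$

**Proposition 1** *If all $\rho_i\le1$, then $\beta/n\le\Lambda\mu_0\le n2^n\beta$ and $1\le\Lambda\mu_0M\le2^n$. The maximum defining $\beta$ is attained at a minimal element of $\mathcal F$.*

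*Proof* Give the edge between $y\setminus\{i\}$ and $y$ the conductance $r_i\prod_{j\in y}\rho_j$. Then $\Lambda\mu_0$ is the effective conductance between $\mathbf 0$ and $\mathcal F$ [15, Chap. 2]. Failing the components of $y$ in order of increasing $r_i$ gives a path of at most $n$ edges, each of conductance at least $\beta(y)$. This proves the lower bound.

Conversely, let $i$ attain $\beta(y)$. Any path from $\mathbf 0$ to $y$ has an edge that completes the set $\{j\in y:r_j\le r_i\}$, and this edge has conductance at most $\beta(y)$. Thus the edges of conductance at most $\beta$ separate $\mathbf 0$ from $\mathcal F$. There are at most $n2^n$ of them.

By reversibility, the expected time spent at $y$ before $\tau$ is at most $G\prod_{j\in y}\rho_j\le G$. Hence $G\le M\le2^nG$. Finally, $\beta(y)$ cannot increase when $y$ is enlarged. □

With equal repair rates, finding $\beta$ is a minimum-weight cut problem. Otherwise, a cut is judged by the worst of several nested criteria, one per time scale.

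We will need the following property of the transition function. With $B=n+\log(1/\pi_{\min})$,
$$|\log P_{t'}(y,y')-\log P_t(y,y')|\le B\log(t'/t)\qquad(0<t\le t').\tag{1}$$
Indeed, $P_t(y,y')$ is a product of factors $a(1-e^{-u})$ or $a+(1-a)e^{-u}$, with $u=s_it$ and $a\in\{p_i,1-p_i\}$. The derivative of the logarithm of such a factor with respect to $\log u$ is bounded in absolute value by 1 in the first case. In the second, it is bounded by $u\min(1,e^{-u}/a)\le1+\log(1/a)$.

Let $\eta$ be a small constant times $\delta^3$, and choose the time unit so that $\sum_is_i\le\eta$. Let $Z_t=X_t$ for integer $t$, and let $T$ be the first integer time with $Z_t\in\mathcal F$. At each step of $Z$, component $i$ is refreshed with probability $\theta_i=1-e^{-s_i}\in[s_i/2,s_i]$, independently of the others. Unless a refresh occurs in $(\tau,\lceil\tau\rceil]$, which has probability at most $\eta$, we have $(T,Z_T)=(\lceil\tau\rceil,X_\tau)$.

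**Proposition 2** *Given a generator of $(T,Z_T)$ with total variation error $O(\eta)$, both $M$ and $\mu_0$ can be estimated with $O(\delta^{-3})$ calls and $\mathrm{poly}(L,1/\delta)$ further work.*

*Proof* With probability close to 1, all the calls agree with independent copies of $(\lceil\tau\rceil,X_\tau)$. The rounding is negligible because $M\ge1/\Lambda\ge1/\eta$. Using the same refreshes from two initial states shows that $\mathbb E_y[\tau]\le M$ for all $y$, as in [19]. Hence
$$\mathbb E[\tau^2]=2\,\mathbb E\int_0^\tau\mathbb E_{X_t}[\tau]\,dt\le2M^2,$$
and $O(\delta^{-2})$ calls suffice for $M$.

Use this estimate to choose $q$ with $\delta/4\le qM\le\delta$, and let $G_q=\mathbb E\int_0^\tau e^{-qt}\,\mathbb I[X_t=\mathbf 0]\,dt$. From any state, the expected time spent at $\mathbf 0$ before $\tau$ is at most $G$. Therefore
$$0\le G-G_q\le q\,\mathbb E\int_0^\tau\!\!\int_u^\tau\mathbb I[X_t=\mathbf 0]\,dt\,du\le qMG\le\delta G.$$

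Let $U(y)=\int_0^\infty e^{-qt}P_t(y,\mathbf 0)\,dt$, so that $U(y)\le U(\mathbf 0)$. By the strong Markov property, $G_q=\mathbb E[\Xi]$, where
$$\Xi=U(\mathbf 0)-e^{-q\tau}U(X_\tau)\in[0,U(\mathbf 0)].$$
Moreover,
$$\mathbb E[\Xi]\ge U(\mathbf 0)\,\mathbb E[1-e^{-q\tau}]\ge U(\mathbf 0)(qM-q^2M^2)\ge\delta U(\mathbf 0)/8.$$
The relative variance of $\Xi$ is thus at most $8/\delta$. It suffices to average $O(\delta^{-3})$ fresh copies, each computed with error $O(\delta^2U(\mathbf 0))$.

Rounding $\tau$ stays within this error. Since $U(\mathbf 0)\ge1/(\Lambda+q)\ge1/2$, we may restrict the integral defining $U$ to $[\delta^2,\,q^{-1}\log(1/(q\delta^2))]$. By (1), a geometric grid of polynomial size then gives the required accuracy. We obtain $G$, and hence $\mu_0$, with relative error $O(\delta)$. Rescaling $\delta$ completes the proof. □

## 3 Approximate Zero-Variance Sampling of the Midpoint

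A path to failure can contain exponentially many transitions, so we cannot generate them one at a time. We apply the zero-variance idea to the midpoint of a time interval instead of the next state.

A *diagram* is an ordered binary decision diagram that reads $y_1,\dots,y_n$ in this order, one layer per component. In this section and the next, the initial state is arbitrary and monotonicity is not used.

**Lemma 1** *Let $D_1,\dots,D_m$ be sets of states given by diagrams, and let $Z_0=x$ lie outside their union. Let $h=2^{d^*}$, and let $t^*$ be the minimum of $h$ and the first time in the union. Put*
$$\omega(y,y')=\#\{g:y\notin D_g,\ y'\in D_g\},\qquad a=\mathbb E_x\sum_{t<h}\omega(Z_t,Z_{t+1}).$$
*Then $(t^*,Z_{t^*})$ can be generated in expected time $1+a$ times a polynomial in $d^*$ and the size of the data.*

*Proof* Generate $Z_h$ first. It remains to find the first transition with $\omega\ge1$, if there is one, given the two end states.

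*Upper bounds.* For $d\le d^*$ and end states $x,y$, let
$$\psi_t=\mathbb E[\omega(Z_t,Z_{t+1})\mid Z_0=x,\ Z_{2^d}=y],\qquad a_d(x,y)=\sum_{t<2^d}\psi_t.$$
Put $\zeta=1/(d^*+1)$. Partition $\{0,\dots,2^d-1\}$ into polynomially many intervals, called cells. The two extreme times are singletons, and on any other cell $\log t$ and $\log(2^d-1-t)$ each vary by at most $\zeta/(2B)$. By (1), $\psi_t$ varies on a cell by a factor at most $e^\zeta$. Choose one time $t(C)$ in each cell $C$, and set
$$b_d(x,y)=e^{(2d+1)\zeta}\sum_C|C|\,\psi_{t(C)},\qquad u_d=\min(1,b_d).$$
Then $e^{2d\zeta}a_d\le b_d\le e^{(2d+2)\zeta}a_d\le e^2a_d$.

For $d\ge1$, let $\nu$ be the conditional law of the midpoint $z$. Write $b',u'$ for the values of $b_{d-1},u_{d-1}$ at $(x,z)$, and $b'',u''$ for their values at $(z,y)$. The Markov property gives
$$A:=\sum_z\nu(z)(b'+b'')\le e^{2d\zeta}a_d(x,y)\le b_d(x,y).\tag{2}$$

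Given the end states, the triples formed by the states of component $i$ at times $t$, $t+1$ and $2^{d-1}$ are independent across $i$. Dynamic programming over pairs of nodes of the diagram of $D_g$ therefore computes the probability of $\{Z_t\notin D_g,\ Z_{t+1}\in D_g\}$, and generates $z$ conditionally on this event. The law $\nu(z)(b'+b'')/A$ is a mixture of polynomially many such conditional laws. So we can compute $b_d$ and $A$, and sample from this law.

*The procedure.* Search$(d,x,y)$ calls Split$(d,x,y)$ with probability $u_d$, and otherwise returns "none". For $d=0$, we have $u_0=\mathbb I[\omega(x,y)\ge1]$, and Split returns the transition. For $d\ge1$, Split generates $z$ and two flags, one for each half:

- If $b_d\ge1$, it draws $z$ from $\nu$ and raises the flags independently, with probabilities $u'$ and $u''$.
- If $b_d<1$, it continues with probability $A/b_d$, which is legitimate by (2). It draws $z$ from $\nu(z)(b'+b'')/A$ and keeps it with probability $(u'+u''-u'u'')/(b'+b'')$. It then draws the flags as above, conditionally on at least one being raised. Either rejection returns "none".

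Split then calls itself on the flagged halves, left first, and returns the first transition found, or "none".

Include now the initial coin of Search. In both cases, each outcome with a raised flag has the same probability as if we drew $z$ from $\nu$ and tossed the initial coins of Search on the two halves independently. All other outcomes return "none". By induction on $d$, the output has the correct law. The same induction bounds the expected number of calls to Split by $(d+1)e^2a_d(x,y)$. Averaging over $Z_h$ proves the lemma. □

## 4 A Flow Approximation of the Distance to Failure

Lemma 1 is efficient only when $a$ is small. We now choose the target sets and the length $h$ adaptively, so that $a$ stays small and few moves are needed.

Let $K=\max_{i\le i'}s_i/s_{i'}$. Thus $K\le R$, and $K=1$ when the components are numbered by increasing speed. Let $J$ be the least integer with $2^{-J}\le s_1\pi_{\min}/2$. For each *level* $j=0,\dots,J$, put
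$$\gamma_j=2^{j-J},\qquad I_j=\{i:\max(s_1,\dots,s_i)\le\gamma_j\}.$$
Then $I_0$ is empty, $I_J$ contains all components, and
$$\gamma_j\le4K\theta_i\quad\text{for }i\in I_j\setminus I_{j-1}.\tag{3}$$
Let $E_j$ be the conditional expectation under $\pi$ given the components in $I_j$. For a nonempty set $A\subseteq\mathcal F$, define
$$c^A_J=\mathbb I_A,\qquad c^A_j=\min(\gamma_j,\ E_jc^A_{j+1}).\tag{4}$$
This is the recursion for a maximum flow to $A$ in the tree that reveals the components level by level. The capacity of a node at level $j$ is $\gamma_j$ times its probability.

We have $c_0^A=\gamma_0$. Indeed, $c_j^A\ge\gamma_jE_j\mathbb I_A$ by induction. At the last level with $I_j$ empty, $\gamma_j\ge s_1/2$, so $c^A_j\ge\gamma_0$ there, and (4) gives the claim.

The next lemma says that the chain cannot spend much time where the flow is large without failing.

**Lemma 2** *Let $\bar u=\pi_{\min}^{-2}\prod_i\theta_i^{-1}$ and $H=1+4K(n+1)\log\bar u$. For every nonempty $A\subseteq\mathcal F$, level $j$ and state $x$,*
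$$\mathbb E_x\sum_{t<T}c^A_j(Z_t)\le H.$$

*Proof* Write $c_j=c_j^A$. Let $P$ be the transition matrix of $Z$, let $\mathcal E(f,f')=\langle f,(\mathrm{Id}-P)f'\rangle_\pi$, and let $\Delta_k=E_k-E_{k-1}$.

The product eigenfunction of $P$ indexed by a set $S$ of components has eigenvalue $\prod_{i\in S}(1-\theta_i)$. Those that appear in $\Delta_kf$ have $S\cap(I_k\setminus I_{k-1})\ne\emptyset$. By (3),
$$\sum_k\gamma_k\,\pi[(\Delta_kf)^2]\le4K\,\mathcal E(f,f).\tag{5}$$

Let $f$ vanish on $\mathcal F$. Fix values of the components in $I_j$ for which $c_j>0$. Define $\varphi_j=1$ and $\varphi_{k+1}=\varphi_kc_{k+1}/E_kc_{k+1}$ for $k\ge j$, with $0/0=0$. By induction $\varphi_k\le c_k/c_j\le\gamma_k/c_j$, and $(\varphi_k)$ is a martingale. In particular, $\varphi_J$ vanishes outside $A$, and
$$E_j[(\Delta_k\varphi_J)^2]\le E_j[\varphi_k^2]\le\gamma_k/c_j\qquad(k>j).$$
At most $n$ of these increments are nonzero.

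Put $D=\sum_{k>j}\gamma_kE_j[(\Delta_kf)^2]$. Since
$$0=E_j[f\varphi_J]=E_jf+\sum_{k>j}E_j[\Delta_kf\,\Delta_k\varphi_J],$$
the Cauchy–Schwarz inequality gives $(E_jf)^2\le nD/c_j$. The conditional variance of $f$ is at most $D/\gamma_j\le D/c_j$. Adding these bounds, averaging, and using (5), we obtain
$$\pi[c_jf^2]\le4K(n+1)\,\mathcal E(f,f).\tag{6}$$

Now let $\pi(y)u(y)$ be the expected number of visits to $y$ before $T$, starting from $x$. Then $u$ vanishes on $\mathcal F$, and $\mathcal E(u,f)=f(x)$ for every $f$ vanishing on $\mathcal F$. Every entry of $P$ is at least $\pi_{\min}\prod_i\theta_i$, so $u\le\bar u$.

For $f=\min(u,\alpha)$, we have $\mathcal E(f,f)\le\mathcal E(u,f)\le\alpha$. Hence (6) gives $\pi[c_j\,\mathbb I[u\ge\alpha]]\le4K(n+1)/\alpha$. Integrate this over $1\le\alpha\le\bar u$, and use $c_j\le1$ for $\alpha\le1$. The result is $\pi[c_ju]\le H$, as required. □

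**Proposition 3** *Suppose that $\mathcal F$ is the union of $m$ nonempty sets given by diagrams. From any state, and for any horizon $t_1\in\mathbb N\cup\{\infty\}$, the pair $(T\wedge t_1,Z_{T\wedge t_1})$ can be generated in expected time polynomial in $K$ and the size of the data.*

*Proof* Let $c_j^g$ denote (4) for the $g$th set. It depends only on the node reached after reading $I_j$, so one backward pass through the diagram computes it. The *depth* of $x$ is the largest $\ell$ such that $c_\ell^g(x)=\gamma_\ell$ for some $g$. It is well defined because $c_0^g=\gamma_0$, and it equals $J$ exactly on $\mathcal F$.

From a state $x$ of depth $\ell<J$, make one *move* by Lemma 1. Use the sets
$$D_g=\{y:c_k^g(y)=\gamma_k\text{ for some }k>\ell\},$$
and take for $h$ the largest power of 2 not exceeding $1/\gamma_\ell$ or the remaining time. One extra bit per node turns the $g$th diagram into a diagram for $D_g$. The union of the $D_g$ contains $\mathcal F$ but not $x$, so no failure is missed. Repeat until $\mathcal F$ or the horizon is reached.

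*Cost of a move.* Fix $g$. For $y\in D_g$, let $\sigma(y)$ be the least $k>\ell$ with $c^g_k(y)=\gamma_k$, and put $V(y)=\gamma_{\sigma(y)}$. Outside $D_g$, put $\sigma=\infty$ and $V=0$. We claim that
$$E_kV\le\gamma_k\qquad(k>\ell).$$
This is clear on $\{\sigma\le k\}$. On $\{\sigma>k\}$, the sequence $c^g_k,c^g_{k+1},\dots$ stopped at $\sigma\wedge J$ is a martingale by (4). Its final value is $V$, so $E_kV=c_k^g<\gamma_k$.

Let $k(t)$ be the least $k>\ell$ such that every component outside $I_k$ has been refreshed by time $t$. Given the refresh times, these components are stationary at time $t$ and independent of the others. By the claim and (3),
$$\mathbb E_x[V(Z_t)]\le\mathbb E[\gamma_{k(t)}]\le\gamma_{\ell+1}+4K\sum_i\theta_i(1-\theta_i)^t.$$
The sum over $t<h$ is at most $2+4Kn$.

Leaving $D_g$ from $y$ requires a refresh in $I_{\sigma(y)}$, which has probability at most $nV(y)$. The number of entrances exceeds the number of exits by at most one. Thus $a\le m(1+n(2+4Kn))$ in Lemma 1.

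*Number of moves.* A move that enters some $D_g$ raises the depth, so at most $J$ such moves occur in a row. Among the other moves, at most $J$ are shortened by the horizon. Indeed, each of these at least halves a remaining time that is below $2^J$.

Consider one of the remaining moves, which has length $1/\gamma_\ell$. Put $W=\sum_{g,j}c_j^g$. If no component of $I_\ell$ is refreshed during the move, it contributes at least 1 to $\sum_{t<T}W(Z_t)$. Otherwise, its first such refresh gives a triple $(t,g,j)$ with $t<T$, $c_j^g(Z_t)=\gamma_j$, and a refresh in $I_j$ at step $t+1$. The expected number of these triples is at most $n\,\mathbb E\sum_{t<T}W(Z_t)$. By Lemma 2, the expected number of remaining moves is at most $(n+1)m(J+1)H$.

The total number of moves thus has polynomial expectation. The cost of each move has polynomial expectation given the past, which completes the proof. □

These procedures are written with exact real numbers, but polynomially many bits suffice for total variation error $\eta$. The $c_j^g$ are rationals of polynomial length. The other probabilities come from polynomially many arithmetic operations on transition probabilities, whose nonzero values are at least $2^{-\mathrm{poly}}$. The test $b_d<1$ may be approximate, since the law of Split is Lipschitz in $b_d$ near 1. Stopping after $1/\eta$ times the bound on the expected cost adds error at most $\eta$.

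A *voting gate* trips when $\sum_ia_iy_i\ge b$, for nonnegative integers $a_i,b$ written in unary. It has a diagram of width at most $b+1$ in every order, so we may number the components by speed. Propositions 2 and 3 give the following.

**Theorem 1** *If $\mathcal F$ is a union of sets given by diagrams, then $M$ and $\mu_0$ can be estimated in time $\mathrm{poly}(L,K,1/\delta)$. If the system fails when one of a list of voting gates trips, they can be estimated in time $\mathrm{poly}(L,1/\delta)$, for all rates. The gates may share components.*

The second statement covers the failure criteria of Examples 4, 5 and 6 of [14], with arbitrary redundancy and different rates for every component.

## 5 Networks

The components are now the edges of a connected multigraph with $N\ge2$ vertices. The system is failed when the operational edges do not connect all the vertices. A *cut* is the set of edges crossing a bipartition of the vertices. We use three known results.

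- In a connected graph with at most $N$ vertices and positive edge weights, at most $N^{2\alpha}$ cuts have weight at most $\alpha$ times the minimum, for each integer $\alpha\ge1$ [13].
- The cuts can be listed in order of weight with polynomial delay [20].
- Under a product law on a finite product of finite totally ordered sets, an increasing event and a decreasing event are nonpositively correlated (Harris's inequality [6]).

Number the edges by speed, so that $K=1$, and put
$$\kappa=1+\left\lceil\log\left(1+\frac{\log R}{\log N}\right)\right\rceil.$$
Let $Q\ge N^{4\kappa}$ be an integer, to be chosen later.

At level $j$, call the edges of $I_j$ *slow* and the others *fast*. A cut is *open* in state $y$ if all its slow edges are failed. The open cuts are the cuts of the graph obtained by contracting the operational slow edges and deleting the failed ones. The weight $w(C)$ of an open cut is the sum, over its fast edges, of
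$$w(e)=\frac{\log(1/p_e)}{b_e},\qquad\text{where }b_e=\log(Qs_e/\gamma_j).$$
The denominator discounts the faster edges, which get more chances to fail. We call $y$ *$j$-critical* if some open cut has weight at most 1. This depends only on the slow edges, and one minimum cut computation decides it.

**Lemma 3** *(a) If $y$ is $j$-critical, then $c_j^{\mathcal F}(y)\ge\gamma_j/Q$.*

*(b) Suppose that $y$ is not $j$-critical, and fix at most $1/\gamma_j$ consecutive integer times. Start the fast edges operational at time 0. The probability that some cut, open in $y$ and of weight above $5\kappa$, has all its fast edges failed at one of these times is at most $2(n+1)Q^{-2}$.*

*Proof* (a) Let $C$ be open with $w(C)\le1$. For $k\ge j$, let $\Pi_k$ be the product of $p_e$ over $C\cap(I_k\setminus I_j)$. These edges have $b_e\le\log(Q\gamma_k/\gamma_j)$, so $\gamma_j/(Q\Pi_k)\le\gamma_k$. By downward induction in (4), $c_k^{\mathcal F}\ge\gamma_j/(Q\Pi_k)$ at every state in which $C\cap I_k$ is failed. Take $k=j$.

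(b) Let $C$ be open with $w(C)>5\kappa$, and let $e_1,\dots,e_l$ be its fast edges in order of speed. Put $b_i=b_{e_i}$, $S_i=\sum_{i'\le i}\log(1/p_{e_{i'}})$ and $\alpha=\max_iS_i/b_i$. Summation by parts gives
$$w(C)=\frac{S_l}{b_l}+\sum_{i<l}\frac{S_i}{b_i}\left(1-\frac{b_i}{b_{i+1}}\right)\le\alpha\left(1+\log\frac{b_l}{b_1}\right)\le\alpha\kappa,\tag{7}$$
because $b_1\ge\log N$ and $b_l-b_1\le\log R$.

Let $i$ attain $\alpha$, and put $s=s_{e_i}>\gamma_j$. In steady state, the edges $e_1,\dots,e_i$ are all failed with probability $p=(Qs/\gamma_j)^{-\alpha}$. A given step enters this event with probability at most $nsp$, since entrances and exits have equal probability. Starting from operational edges can only make the event less likely. Hence it occurs at one of the given times with probability at most
$$p\,(1+ns/\gamma_j)\le(n+1)Q^{-\alpha}\le(n+1)Q^{-w(C)/\kappa}.$$

The minimum weight of an open cut exceeds 1. For an integer $a\ge5$, the number of open cuts with weight in $(a\kappa,(a+1)\kappa]$ is therefore at most $N^{2(a+1)\kappa}\le Q^{(a+1)/2}$. The union bound gives
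$$(n+1)\sum_{a\ge5}Q^{(1-a)/2}\le2(n+1)Q^{-2}.\qquad\square$$

For computation, we round each weight up to a rational, by a factor at most 2, and double $\kappa$. Both parts of the lemma remain valid.

**Theorem 2** *For a network that fails when it is disconnected, $M$ and $\mu_0$ can be estimated in time $N^{O(\kappa)}\,\mathrm{poly}(L,1/\delta)$, for all rates. This is polynomial when $R\le N^{O(1)}$. It is always at most $N^{O(\log\log R)}\,\mathrm{poly}(L,1/\delta)$, and hence at most $L^{O(\log L)}\,\mathrm{poly}(1/\delta)$.*

*Proof* By Proposition 2, it suffices to generate $(T,Z_T)$ with error $O(\eta)$.

*A partition of time.* For each $j$, divide the integer times into *$j$-pieces*. A new piece starts at each multiple of $1/\gamma_j$, and at each step where an edge of $I_j$ is refreshed. These partitions are nested. Let $j(y)$ be the least level at which $y$ is not critical. If there is none, then $y\in\mathcal F$, and we put $j(y)=J$.

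Call the $j(Z_t)$-piece containing $t$ a *leaf*, of level $j(Z_t)$. The edges of $I_j$ are constant on a $j$-piece, so $j(Z_\cdot)$ is constant on a leaf. The leaves therefore partition the time axis.

*The algorithm.* At the start $t$ of a leaf, stop if $Z_t\in\mathcal F$. Otherwise, compute $j=j(Z_t)$ and generate the start $t'$ of the next leaf. This is the earlier of the next multiple of $1/\gamma_j$ and a geometric refresh time.

List the open cuts of weight at most $5\kappa$. There are at most $N^{10\kappa}$ of them, and the failure of each is a voting gate on the fast edges. Apply Proposition 3 to the fast edges, up to time $t'-1$. If a listed cut fails, return that time and state. Otherwise, generate the step to $t'$, with the slow edges conditioned on the value of $t'$, and continue. If the list is empty, we generate the fast edges at time $t'-1$ directly.

*Number of leaves.* If $j(y)\ge1$, then $y$ is critical at level $j(y)-1$. By Lemma 3(a) and the identity $c_0^{\mathcal F}=\gamma_0$, every state satisfies $\gamma_{j(y)}\le2Q\sum_jc_j^{\mathcal F}(y)$. Lemma 2 gives
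$$\Gamma:=\mathbb E\sum_{t<T}\gamma_{j(Z_t)}\le2Q(J+1)H.$$

Every leaf of level $j$ is ended by a refresh of one of its slow edges, or follows a leaf so ended, or has length $1/\gamma_j$. To see this, suppose that it starts at a time $t$ that is not a multiple of $1/\gamma_j$. Then an edge of $I_j$ is refreshed at $t$. Let $j'$ be the level of the previous leaf. If $j'\ge j$, that edge is slow for the previous leaf. If $j'<j$, then $t$ is not a multiple of $1/\gamma_{j'}$, so the previous leaf was again ended by a refresh.

Among the leaves that lie entirely before $T$, the three kinds have expected numbers at most $n\Gamma$, $n\Gamma$ and $\Gamma$. The expected number of leaves that start by time $T$ is thus at most $1+(2n+1)\Gamma$.

*The error.* The output is $(T,Z_T)$ unless an unlisted open cut fails during a leaf that starts by time $T$. Encode each edge and step by an independent variable in $\{-1,0,1\}$, meaning a refresh to operational, no refresh, or a refresh to failed. The path $Z$ is increasing in these variables.

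Fix $t$ and $j$, and condition on all variables of the edges in $I_j$. They determine whether a leaf of level $j$ starts at $t$, its length, and its list of cuts. The failure of an unlisted open cut during this leaf is increasing in the remaining variables, while $\{T\ge t\}$ is decreasing. By Harris's inequality and Lemma 3(b), the conditional probability of both events is at most $2(n+1)Q^{-2}$ times that of $\{T\ge t\}$. Summing over $t$ and $j$ bounds the probability of error by
$$2(n+1)Q^{-2}\big(1+(2n+1)\Gamma\big)=O(n^2JH/Q).$$

Neither $J$ nor $H$ depends on $Q$, so some $Q=N^{4\kappa}+\mathrm{poly}(L,1/\eta)$ makes this at most $\eta$. The expected work through the leaf containing $T$ is then $N^{O(\kappa)}\,\mathrm{poly}(L,1/\eta)$. Aborting after $1/\eta$ times this bound adds error at most $\eta$. □

## 6 Hard Examples

The nested criteria of Proposition 1 can express arbitrary clauses. In both examples below, every edge has $\lambda_e/r_e=\varepsilon<1$, and an edge of *type* $t$ has repair rate $\varepsilon^{-B_t}$, where $B_1<B_2<\cdots$. A change of time unit makes all rates nonnegative powers of $\varepsilon$, as in [14]. If $n_t(y)$ counts the edges of type at most $t$ in $y$, then
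$$\beta(y)=\min\{\varepsilon^{\,n_t(y)-B_t}:\text{type }t\text{ occurs in }y\}.\tag{8}$$

**Example 1** Take a 3-CNF formula with $q\ge1$ clauses, and divide its variables into $m\ge2$ nonempty groups. Join two terminals by $m$ internally disjoint chains. Chain $i$ is a series of *bundles* of parallel edges, one bundle for each assignment of group $i$.

For each clause $l$, a bundle has one edge. Its type is $2l$ if the assignment makes a literal of the clause true, and $2l-1$ otherwise. Put
$$B_{2l-1}=ml-1,\qquad B_{2l}=ml.$$
The system fails when the terminals are separated. It is therefore a series-parallel system.

A minimal failed state $y$ consists of one bundle from each chain, and so represents a full assignment. We have $n_{2l}(y)=ml$. Also, $n_{2l-1}(y)$ equals $m(l-1)$ plus the number of groups that do not satisfy clause $l$. This exceeds $B_{2l-1}$ exactly when the clause is violated, and then by one. By (8), $\beta(y)=1$ for a satisfying assignment, and $\beta(y)=\varepsilon$ for any other. □

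**Example 2** Now let the system fail when the graph is disconnected. The minimal failed states are those of Example 1, together with the pairs of bundles from a single chain. To penalize these pairs, add $w_i=mq2^{i-1}$ parallel edges of type $2q+i$ to every bundle of chain $i$, and put $B_{2q+i}=2w_i$.

If $y$ consists of one bundle from each chain, then
$$n_{2q+i}(y)=mq+w_1+\dots+w_i=B_{2q+i},$$
so $\beta(y)$ is unchanged. If $y$ consists of two bundles of chain $i$, then $n_{2q+i}(y)=2q+2w_i>B_{2q+i}$, so $\beta(y)\le\varepsilon$. As in Example 1, $\beta=1$ if the formula is satisfiable, and $\beta\le\varepsilon$ otherwise. □

The randomized exponential time hypothesis states that no bounded-error algorithm decides 3-SAT with $v$ variables in time $2^{o(v)}$; see [9] for the deterministic version.

**Theorem 3** *Fix $a>0$, and consider approximating either $M$ or $\mu_0$ within a factor $2^{n^a}$.*

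*(a) This is NP-hard for series-parallel systems.*

*(b) For networks that fail when disconnected, the randomized exponential time hypothesis rules out time $L^{o(\log L)}$ and time $N^{o(\log\log R)}\,\mathrm{poly}(L)$, even on series-parallel graphs.*

*Both statements hold with the same value of $\lambda_i/r_i$ for all components.*

*Proof* Take $\varepsilon=2^{-2\lceil n^a\rceil-4n}$ in the examples. By Proposition 1, a satisfiable formula gives
$$\Lambda\mu_0\ge1/n,\qquad M\le n2^n,$$
whereas an unsatisfiable one gives
$$\Lambda\mu_0\le n2^n\varepsilon,\qquad M\ge1/(n2^n\varepsilon).$$
Both gaps exceed $2^{2n^a}$, and $\Lambda$ is known. Either approximation therefore decides satisfiability. Since every $B_t\le n$, the input length is polynomial in $n$.

For (a), use Example 1 with one variable per group. The construction has polynomial size.

For (b), pad the formula to $v=m^2$ variables, remove repeated clauses, and use Example 2 with groups of size $m$. Then $q=O(v^3)$, and each of $\log N$, $\log L$ and $\log\log R$ is $\Theta(m)$. Either running time would decide satisfiability in time $2^{o(m^2)}=2^{o(v)}$. □

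In both examples, the steady-state unavailability and the minimum-weight cut follow directly from the series-parallel structure. Moreover, a series-parallel system has a diagram of polynomial size when its components are read in the order of its formula. Theorem 1 thus handles it in time $\mathrm{poly}(L,R,1/\delta)$. The hardness in (a) is therefore due to the spread of the rates. It also shows that the dependence on $K$ in Theorem 1 cannot be made polynomial in $\log K$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7 Conclusion

When repairs take place on one time scale, the order of magnitude of $\mu_0$ is given by a cheapest cut. With several time scales, a cut must satisfy a nested family of constraints, and the effect depends on the structure. Voting systems remain tractable, series-parallel systems become NP-hard, and networks lie in between. For networks, the factor $\log\log R$ in the exponent comes from the summation by parts in (7), and Example 2 shows that it is unavoidable under the stated hypothesis.

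The polynomials in our bounds have high degree, and we have not implemented the algorithms. Independence of the components is used throughout. Shared repair crews and failure propagation would require further ideas.

## References

1. Armon, A., Zwick, U.: Multicriteria global minimum cuts. *Algorithmica* **46**, 15–26 (2006)
2. Aslett, L.J.M., Nagapetyan, T., Vollmer, S.J.: Multilevel Monte Carlo for reliability theory. *Reliability Engineering and System Safety* **165**, 188–196 (2017)
3. Asmussen, S., Hobolth, A.: Markov bridges, bisection and variance reduction. In: *Monte Carlo and Quasi-Monte Carlo Methods 2010*. Springer (2012)
4. Beideman, C., Chandrasekaran, K., Xu, C.: Multicriteria cuts and size-constrained $k$-cuts in hypergraphs. *Mathematical Programming* **197** (2023)
5. Cen, R., Li, J., Panigrahi, D.: Network unreliability in almost-linear time. arXiv:2503.23526 (2025)
6. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* **56**, 13–20 (1960)
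7. Heidarzadeh, A., Sprintson, A., Singh, C.: A fast and accurate failure frequency approximation for $k$-terminal reliability systems. arXiv:1712.09666 (2017)
8. Huber, M.: Exact sampling from perfect matchings of dense regular bipartite graphs. *Algorithmica* **44**, 183–193 (2006)
9. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. *Journal of Computer and System Sciences* **62**, 367–375 (2001)
10. Jaffke, L., Lima, P.T., Masařík, T., Pilipczuk, M., Souza, U.S.: A tight quasi-polynomial bound for global label min-cut. In: *Proceedings of SODA* (2023)
11. Juneja, S., Shahabuddin, P.: Fast simulation of Markov chains with small transition probabilities. *Management Science* **47**, 547–562 (2001)
12. Karger, D.R.: A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. *SIAM Journal on Computing* **29**, 492–514 (1999)
13. Karger, D.R., Stein, C.: A new approach to the minimum cut problem. *Journal of the ACM* **43**, 601–640 (1996)
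14. L'Ecuyer, P., Tuffin, B.: Approximating zero-variance importance sampling in a reliability setting. *Annals of Operations Research* **189**, 277–297 (2011)
15. Lyons, R., Peres, Y.: *Probability on Trees and Networks*. Cambridge University Press (2016)
16. Maz'ya, V.: *Sobolev Spaces*, 2nd edn. Springer (2011)
17. Muller, M.E.: Some continuous Monte Carlo methods for the Dirichlet problem. *Annals of Mathematical Statistics* **27**, 569–589 (1956)
18. Reijsbergen, D., de Boer, P.-T., Scheinhardt, W., Juneja, S.: Path-ZVA: general, efficient and automated importance sampling for highly reliable Markovian systems. arXiv:1806.11255 (2018)
19. Ross, S.M.: On the time to first failure in multicomponent exponential reliability systems. *Stochastic Processes and their Applications* **4**, 167–173 (1976)
20. Vazirani, V.V., Yannakakis, M.: Suboptimal cuts: their enumeration, weight and number. In: *Proceedings of ICALP*, pp. 366–377 (1992)
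21. Walter, B., Wiese, K.J.: Sampling first-passage times of fractional Brownian motion using adaptive bisections. arXiv:1908.11634 (2019)
22. Wang, D., Trivedi, K.S.: Computing steady-state mean time to failure for non-coherent repairable systems. *IEEE Transactions on Reliability* **54**(3) (2005)
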